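# Finite-Time Blow-Up of Geometric Tracking Control of a Quadrotor UAV on SE(3) from an Open Set of Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric position controller of Lee, Leok and McClamroch is undefined when the commanded force vanishes or is parallel to the desired heading. These states have codimension two, so one may expect almost every solution to avoid them. We show that this is false for the controller as it is analyzed, with exact feedforward terms and no saturation. For all gains, with or without the robust terms, and with no disturbance, an open set of solutions reaches the heading singularity in a finite time $T$. For an open cone of long step commands issued in level hover, the angular velocity grows like $1/(T-t)$ and the vehicle turns infinitely many times. More generally, if the heading is any tame (for example, semialgebraic) function of the commanded thrust direction with finitely many singular points, one of those points is reached from an open set. If the heading is instead transported as a controller state, almost every solution exists for all time.

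## I. INTRODUCTION

A quadrotor unmanned aerial vehicle (UAV) controls its position by tilting its thrust axis. Geometric controllers compute a commanded force, complete its direction to an attitude by choosing a heading, and track that attitude on $\mathsf{SO}(3)$. This architecture goes back to [3]. It was given almost global tracking properties in [2] and made robust to bounded uncertainties in [1]. The analyses in [1], [2] assume that, along the solution, the commanded force is nonzero and is not parallel to the desired heading. Recent convergence results are likewise conditional on the controller remaining defined [4], [5].

By the hairy ball theorem, no heading depends continuously on the thrust direction over the whole sphere. The Hopf fibration controller reduces the singular directions to one per chart [6], [7]. This shows that singular states exist, but it does not say how many solutions reach them. The familiar obstruction to global attitude stabilization [8], for comparison, need only cost a set of measure zero.

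Other designs avoid the issue by changing the feedback. The position feedback can be bounded so that the force stays in a half-space [9], [10]. The attitude command can be generated dynamically [11]. Zero force can be handled by a set-based objective, which gives practical tracking [12]. To our knowledge, it has not been determined whether the standing assumption of the original controller holds for almost every initial condition.

In this paper, we show that it does not. The attitude error is regulated in the computed frame, so the direction of the thrust error turns with that frame. Velocity feedback passes this error to the commanded force. Near a singular direction, the result acts like a unit-vector sliding mode law, which can drive the force onto the singularity in finite time. The conditional theorems of [1], [2] are not contradicted, but their condition fails on an open set. Our results concern exact feedforward terms and unsaturated inputs. Implementations that drop or filter those terms, limit the tilt, or switch charts are different systems.

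Section II derives the closed loop dynamics. Section III proves blow-up for the projected heading of [1], [2]. Section IV treats all tame heading rules with finitely many singular points, and then a heading with memory. Section V gives explicit numbers, and the Appendix contains the proofs.

## II. QUADROTOR DYNAMICS MODEL AND CONTROLLER

### A. Equations of Motion

Let $e_1,e_2,e_3$ be the standard basis, with $e_3$ pointing down. The mass is $m$, and the inertia matrix $J$ is symmetric and positive-definite. The position $x$, velocity $v$, attitude $R\in\mathsf{SO}(3)$ and body angular velocity $\Omega$ satisfy
$$\dot x=v,\quad m\dot v=mge_3-fRe_3,\quad \dot R=R\hat\Omega,\quad J\dot\Omega+\Omega\times J\Omega=M, \tag{1}$$
where $\hat ab=a\times b$. The disturbances of [1] are zero throughout, which is consistent with any disturbance bounds.

### B. Position Tracking Controller

For a smooth command $x_d(t)$, put $e_x=x-x_d$, $e_v=v-\dot x_d$ and $G=m(ge_3-\ddot x_d)$. The commanded force, its magnitude and its direction are
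$$F=k_xe_x+k_ve_v+G-\mu_x,\qquad \rho=\|F\|,\qquad n=F/\rho .$$
The vector $n$ is denoted by $b_{3_c}$ in [1]. Given a unit vector $b_{1_c}\perp n$, define $b_{2_c}=n\times b_{1_c}$ and
$$R_c=[b_{1_c},\,b_{2_c},\,n],\qquad \hat\Omega_c=R_c^T\dot R_c,\qquad Q=R_c^TR,$$
$$\Psi=\tfrac12\operatorname{tr}[I-Q],\qquad \hat e_R=\tfrac12(Q-Q^T),\qquad e_\Omega=\Omega-Q^T\Omega_c .$$
The control inputs are
$$f=F\cdot Re_3,\qquad M=-k_Re_R-k_\Omega e_\Omega+\Omega\times J\Omega-J(\hat\Omega Q^T\Omega_c-Q^T\dot\Omega_c)+\mu_R, \tag{2}$$
with $\mu_R$ placed as in the attitude controller and the proofs of [1]. The robust terms are
$$\mu_x=-\frac{\delta_x^{\tau+2}\|e_B\|^\tau e_B}{\delta_x^{\tau+1}\|e_B\|^{\tau+1}+\epsilon_x^{\tau+1}},\qquad \mu_R=-\frac{\delta_R^2e_A}{\delta_R\|e_A\|+\epsilon_R},$$
where $e_B=e_v+\frac{c_1}{m}e_x$ and $e_A=e_\Omega+c_2J^{-1}e_R$.

The *controller parameters* are arbitrary constants $k_x,k_v,k_R,k_\Omega,c_1,c_2,\epsilon_x,\epsilon_R>0$, $\tau>2$ and $\delta_x,\delta_R\ge0$. The case $\delta_x=\delta_R=0$ is the *nominal controller* of [2].

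A *heading rule* is a smooth unit tangent vector field $b$ on $\mathsf S^2\setminus\Sigma$, where $\Sigma$ is finite. It sets $b_{1_c}=b(n)$. For a constant desired heading $b_{1_d}\in\mathsf S^2$, the rule of [1], [2] is the projection
$$b(n)=\frac{b_{1_d}-(b_{1_d}\cdot n)n}{\|b_{1_d}-(b_{1_d}\cdot n)n\|},\qquad \Sigma=\{\pm b_{1_d}\}. \tag{3}$$
A state is *regular* if $\rho>0$ and $n\notin\Sigma$.

### C. Error Dynamics

Since $\Omega_c$ depends only on $(t,x,v,R)$, the variables $(e_x,e_v,Q,e_\Omega)$ are coordinates on the regular states. Write $q=Qe_3=(q_1,q_2,q_3)$. The closed loop is the $C^1$ system
$$\dot Q=Q\hat e_\Omega,\qquad J\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega+\mu_R, \tag{4}$$
$$\dot e_x=e_v,\qquad m\dot e_v=G-\rho q_3R_cq. \tag{5}$$
System (4) is autonomous, and its solutions exist for all time. Define
$$\gamma=k_v/m,\qquad W=k_xe_v+\gamma G+\dot G-\dot\mu_x,\qquad w=(I-nn^T)W/\rho .$$
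Then $\dot F=W-\gamma\rho q_3R_cq$, and therefore
$$\dot\rho=n\cdot W-\gamma\rho q_3^2,\qquad \dot n=w-\gamma q_3\,(q_1b_{1_c}+q_2b_{2_c}). \tag{6}$$
The last term is the source of the difficulty. Its direction is discontinuous at a singularity of the heading rule, while its length is set by (4) and need not vanish there.

Let $[0,T)$ be the maximal interval on which a solution is regular. The right side of (5) grows at most linearly in $(e_x,e_v)$. Hence, if $T<\infty$, the error variables converge as $t\to T$, and their limit is not regular. We say that the solution is *captured by* $p\in\Sigma$ if $T<\infty$ and $F(t)$ tends to a positive multiple of $p$.

## III. BLOW-UP FOR THE PROJECTED HEADING

Let $x_d$ be constant and $b_{1_d}=e_1$. The *hover state with step* $s\in\mathbb R^3$ is
$$x(0)=x_d-s,\qquad v(0)=0,\qquad R(0)=I,\qquad \Omega(0)=0.$$
With $\ell=mg/k_x$, define
$$\mathcal S_\eta=\{s\;:\; s_3\le0,\ \ |s_2|<\eta(\ell-s_3),\ \ \ell-s_3<\eta s_1\}.$$
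These are long forward steps, either level or slightly climbing. The set contains $Le_1$ for all $L>\ell/\eta$.

**Proposition 1 (Blow-Up After a Step Command).** *Consider (1)–(3) with constant $x_d$, $b_{1_d}=e_1$ and any controller parameters.*

*(i) There is $\eta>0$ such that, for each $s\in\mathcal S_\eta$, all solutions starting in some neighborhood of the hover state with step $s$ are captured by $p=-e_1$.*

*(ii) There are a nonempty open cone $\mathcal C\subset\mathbb R^3$ and $L>0$ with the following property. For each $s\in\mathcal C$ with $\|s\|>L$, every solution starting in some neighborhood of the hover state with step $s$ is captured by $p$ and satisfies*
$$\frac{c}{T-t}\le\|\Omega(t)\|\le\frac{C}{T-t}\ \ \text{for $t$ near $T$},\qquad \int_0^T\|M\|\,dt=\infty, \tag{7}$$
*for some $c,C>0$. Moreover, $R(t)=\exp(\theta(t)\hat p)\tilde R(t)$, where $\tilde R(t)$ converges and $\theta(t)$ increases to infinity as $t\to T$.*

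*Proof:* See Appendix B.

In part (ii), it is the physical state that blows up. The attitude has no limit at $T$, so no definition of the controller on the singular set can extend the solution continuously. These solutions exceed every finite moment limit, and they arise from a set of step directions of positive solid angle.

The cause can be seen directly. As the vehicle begins to tilt, the projection $f=F\cdot Re_3$ picks up part of the large horizontal command, and the vehicle climbs. The feedback responds by removing the vertical component of $F$, which moves $F$ onto the heading axis. A lateral offset does not make $F$ miss that axis, because the thrust error turns with $R_c$ and keeps pointing inward. The offset makes the approach a spiral.

## IV. OTHER CHOICES OF THE FIRST BODY-FIXED AXIS

### A. Heading Rules

It is noted in [1] that $b_{1_c}$ may be any unit vector normal to $n$. We now ask whether another heading rule avoids capture.

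A rule is *tame* if its graph is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [13]. This includes every finite formula built from arithmetic operations, roots, exponentials, logarithms, inverse trigonometric functions, and sines and cosines of bounded arguments. Examples are (3), Euler angle constructions with constant yaw, and the single-chart Hopf or shortest-rotation rule [4], [6],
$$b(n)=e_1-\frac{n_1}{1+n_3}(n+e_3),\qquad \Sigma=\{-e_3\}.$$

**Proposition 2 (Capture for Every Tame Heading Rule).** *Consider (1), (2) with any tame heading rule, any smooth command and any controller parameters. There is $p\in\Sigma$ such that, for every $\varepsilon>0$, a nonempty open set of regular initial states satisfying*
$$\|e_x(0)\|<\varepsilon,\qquad \Psi(0)<\varepsilon,\qquad \|e_\Omega(0)\|<\varepsilon$$
*is captured by $p$ at a time $T<\varepsilon$.*

*Proof:* See Appendix C.

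The initial velocity error in this construction is large. The initial conditions of [1, Proposition 3] restrict only $\Psi(0)$ and $\|e_x(0)\|$. Thus they do not ensure that almost every solution remains regular, however small their thresholds are.

For a general rule, we claim only that the controller ceases to be defined, and not that $\Omega$ is unbounded. We do not know whether Proposition 2 holds without tameness.

### B. A Heading with Memory

The obstruction disappears if $b_{1_c}\perp n$ is a controller state. For a constant $k_h\ge0$, let
$$\dot R_c=R_c\hat\Omega_c,\qquad \Omega_c=\big[-b_{2_c}\cdot\dot n,\ \ b_{1_c}\cdot\dot n,\ \ k_h\,b_{2_c}\cdot b_{1_d}\big]^T,\qquad R_c(0)e_3=n(0). \tag{8}$$
This is parallel transport, as in the frames of [14], together with a term that turns $b_{1_c}$ toward the projection of $b_{1_d}$. Equations (2) and (4)–(6) are unchanged, and a state is now regular whenever $\rho>0$. Generating the attitude command dynamically is not a new idea [11]. The point here is that the remaining assumption $F\neq0$ can be proved for almost every solution, without bounding the position feedback.

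**Proposition 3 (Almost Global Existence and Tracking).** *Consider (1), (2), (8) with any smooth command and any controller parameters.*

*(i) For almost every initial value of $(x,v,R,\Omega,b_{1_c})$, we have $T=\infty$.*

*(ii) If the controller is nominal and $\ddot x_d$ is bounded, then $e_x,e_v,\Psi,e_\Omega$ tend to zero exponentially for almost every initial value.*

*Proof:* See Appendix D.

## V. NUMERICAL EXAMPLES

We use the nominal controller with the rule (3), $b_{1_d}=e_1$, constant $x_d$ and $g=9.81$. The remaining data, in SI units, are those of [1]:
$$m=4.34,\qquad J=\operatorname{diag}[0.0820,\,0.0845,\,0.1377],$$
$$k_x=59.02,\qquad k_v=24.30,\qquad k_R=8.81,\qquad k_\Omega=1.54 .$$
The numbers below come from closed-form estimates, not from simulation. We write $r$ for the angle between $n$ and $p=-e_1$. It satisfies $\dot r\le\|w\|-\gamma q_1q_3$, by (10) in Appendix B.

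*Case I (level step).* Every step $s=Le_1$ with $L\ge20$ m is captured within $t_1=0.15$ s, and so are all nearby initial states.

To verify this, note that $\rho_0=\rho(0)>1180$, $r(0)<0.0361$ and $\dot F(0)=0$. The solution of (4) is $Q=\exp((\frac\pi2-\sigma)\hat e_2)$, so $q=(\cos\sigma,0,\sin\sigma)$, where
$$J_{22}\ddot\sigma+k_\Omega\dot\sigma=k_R\cos\sigma,\qquad\sigma(0)=r(0),\quad\dot\sigma(0)=0 .$$
With $a=k_\Omega/J_{22}$, the response to the constant input $k_R$ from zero data is $j(t)=\frac{k_R}{J_{22}a^2}(at-1+e^{-at})$. Its value and its first two iterated integrals at $t_1$ are $0.5646\ldots$, $0.03337\ldots$ and $0.001386\ldots$

The impulse response is nonnegative, so $|\sigma|<0.601$ on $[0,t_1]$. It follows that $0.82j\le\sigma-r(0)\le j$ and $q_1q_3\ge0.775\sigma$. Hence
$$\gamma\int_0^{t_1}q_1q_3>0.118,\qquad \int_0^{t_1}q_3^2<0.0234,\qquad \int_0^{t_1}\!\!\int_0^t|q_3|<0.0018 .$$
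While $t\le t_1$ and $\rho\le1.1\rho_0$, equation (5) and $W=k_xv+k_vge_3$ give
$$\int_0^t\|W\|\le k_vgt_1+\tfrac12k_xgt_1^2+1.1\cdot0.0018\,\frac{k_x}{m}\rho_0<0.063\rho_0 .$$
By (6) and continuity, $0.79\rho_0<\rho<1.063\rho_0$ up to time $\min\{T,t_1\}$, so $\int\|w\|<0.080$. If $T>t_1$, then
$$r(t_1)<0.0361+0.080-0.118<0,$$
which is impossible. The bounds on $\rho$ and $r$ show that the solution is captured by $p$.

The argument uses only strict bounds on the initial data and on three integrals of the solution of (4). It therefore applies to all nearby initial states, including nonplanar ones.

*Case II (moderate errors).* Consider the singular translational state with $v=-(k_vg/k_x)e_3$ and $F=mg\,p$, that is,
$$e_x\approx[-0.72,\ 0,\ 0.94]^T\ \mathrm m,\qquad v\approx[0,\ 0,\ -4.04]^T\ \mathrm{m/s}.$$
Here $W=0$. Take $e_\Omega=0$ and any $Q$ with $q_1q_3>0$ and $q_2\ne0$; this allows $Q$ to be arbitrarily close to $I$. For regular states nearby in error coordinates, the right sides of (10) stay close to the nonzero constants $-\gamma q_1q_3$ and $-\gamma q_2q_3$ for a fixed short time. As at the end of Appendix B, every sufficiently close regular state satisfies (7). Blow-up thus also occurs with a position error of about $1.2$ m and a total thrust close to the weight.

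## APPENDIX

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### A. Estimates for Large Errors

The function $\mu_x$ is $C^2$. It has the form $-h(\|e_B\|)e_B/\|e_B\|$, where $0\le h\le\delta_x$, $h'\ge0$ and $uh'(u)$ is bounded. Therefore $-D\mu_x$ is symmetric and positive-semidefinite, and $\|D\mu_x\|\le C/\|e_B\|$.

**Lemma 1.** *Let $\mathcal K\subset\mathbb R^6$ be a compact set of vectors $\xi=(\xi_x,\xi_v)$ on which neither $k_x\xi_x+k_v\xi_v$ nor $\xi_v+\frac{c_1}m\xi_x$ vanishes. There are $t_0,\Lambda_0,c,C>0$ with the following property. If $z=(e_x,e_v)$ has $z(0)\in\Lambda\mathcal K$ with $\Lambda\ge\Lambda_0$, then for $t<\min\{T,t_0\}$,*
$$\|z(t)-z(0)\|\le C\Lambda t,\qquad c\Lambda\le\rho\le C\Lambda,\qquad \|w\|\le\frac C\Lambda\big(1+\min\{\|e_x\|,\|e_v\|\}\big). \tag{9}$$

*Proof:* For $t\le1$, (5) gives $\|\dot z\|\le C(1+\|z\|)$, which implies the first bound. For small $t_0$ and large $\Lambda_0$, both $\rho$ and $\|e_B\|$ are then comparable to $\Lambda$.

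Hence $\|\dot\mu_x\|\le C\|\dot e_B\|/\|e_B\|\le C$, and so $\|W-k_xe_v\|\le C$. This gives the bound on $w$ in terms of $e_v$. The bound in terms of $e_x$ follows because $(I-nn^T)F=0$ implies
$$k_v(I-nn^T)e_v=-(I-nn^T)(k_xe_x+G-\mu_x).\qquad\blacksquare$$

### B. Proof of Proposition 1

*a) Polar coordinates.* Write $n=\cos r\,p+\sin r\,(\cos\theta\,e_3+\sin\theta\,e_2)$. Let $u_r$ and $u_\theta=n\times u_r$ be the unit coordinate vectors. Rule (3) gives $R_c=[u_r,u_\theta,n]$. By (6),
$$\dot r=w\cdot u_r-\gamma q_3q_1,\qquad \dot\theta\sin r=w\cdot u_\theta-\gamma q_3q_2. \tag{10}$$
Also,
$$R_c(r,\theta)=\exp(\theta\hat p)R_c(r,0),\qquad \Omega_c=[-\dot\theta\sin r,\ \dot r,\ \dot\theta\cos r]^T. \tag{11}$$

*b) Attitude error.* Let $Q_*=R_c(0,0)^T=\exp(\frac\pi2\hat e_2)$. At $(Q,e_\Omega)=(Q_*,0)$, we have $q=e_1$, $\dot q=0$, $e_R=e_2$ and $\mu_R=-\chi J^{-1}e_2$ for some $\chi\ge0$. Along (4), $\ddot q_3$ is a continuous function of $(Q,e_\Omega)$. Its value at this point is
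$$e_3\cdot Q_*(\dot e_\Omega\times e_3)=-e_2\cdot\dot e_\Omega=k_R\,e_2\cdot J^{-1}e_2+\chi\|J^{-1}e_2\|^2=:2\alpha>0 .$$

Apply Lemma 1 to $\mathcal K=\{\|\xi_x\|=1,\ \|\xi_v\|\le\varepsilon_0\}$ with $\varepsilon_0$ small. After reducing $t_0$, every solution of (4) starting near $(Q_*,0)$ satisfies
$$\alpha\le\ddot q_3\le3\alpha,\qquad q_1\ge\tfrac12,\qquad \|\dot q\|\le 1\qquad\text{on }[0,t_0]. \tag{12}$$
Put $\Lambda=\|e_x(0)\|$. Integrating (5) and using (9), we obtain
$$\|w(t)\|\le C\Big(\frac{1+\|e_v(0)\|}{\Lambda}+\int_0^t|q_3|\Big). \tag{13}$$

*c) An open set of captured states.* Consider the regular initial states with
$$\Lambda>1/\varepsilon,\qquad\|e_v(0)\|<\varepsilon\Lambda,\qquad r(0)<\varepsilon,\qquad\|Q(0)-Q_*\|+\|e_\Omega(0)\|<\varepsilon. \tag{14}$$
They form an open set. For small $\varepsilon$, (12) gives
$$\tfrac12\alpha t^2-C\varepsilon\le q_3\le\tfrac32\alpha t^2+C\varepsilon,$$
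and then (13) gives $\|w\|\le C(t^3+\varepsilon)$. Integrating (10),
$$0<r(t)\le-\tfrac1{12}\gamma\alpha t^3+C(t^4+\varepsilon)\qquad\text{for }t<\min\{T,t_0\},$$
with $C$ independent of $\varepsilon$.

Fix $t_1<t_0$ with $Ct_1<\gamma\alpha/24$. Then fix $\varepsilon$ so small that $C\varepsilon<\min\{1,\gamma\alpha t_1^3/24\}$. The right side is negative at $t_1$, so $T\le t_1$. Since $\rho\ge c\Lambda$ and $r<1$ on $[0,T)$, the solution is captured by $p$.

*d) Hover states.* Let $s\in\mathcal S_\eta$, so that $\Lambda=\|s\|>\ell/\eta$. Since $e_B(0)=-c_1s/m$,
$$F(0)=mge_3-k's,\qquad k_x\le k'\le k_x+\delta_x/\Lambda .$$
For small $\eta$ we have $k'\le2k_x$. At $t=0$ this yields
$$F_3\ge mg,\qquad|\theta|\le2\eta,\qquad0<r\le2\eta .$$
Furthermore,
$$\dot F(0)=\frac{mg-F_3}{m}(k_vI-D\mu_x)e_3,\qquad|mg-F_3|\le F_3\le\rho\sin r .$$
Using $u_\theta\cdot e_3=-\sin\theta$ and $\|D\mu_x\|\le C/\Lambda$, we find that at $t=0$,
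$$\|\dot n\|\le C\sin r,\qquad|\dot\theta|\le\gamma|\sin\theta|+C/\Lambda. \tag{15}$$
Thus $\|e_\Omega(0)\|=\|\Omega_c(0)\|\le C\eta$, and $Q(0)=R_c(0)^T$ is within $C\eta$ of $Q_*$. For small $\eta$, the hover state satisfies (14). This proves (i).

*e) Spiraling solutions.* Fix a small $\theta_0>0$ with $\tan4\theta_0<\eta$. For a small $r_1>0$, to be chosen below, let $\mathcal C$ consist of the steps for which $-s/\|s\|$ has polar coordinates in $(2r_1,3r_1)\times(2\theta_0,3\theta_0)$.

Choose $L>r_1^{-2}$ large. Then every $s\in\mathcal C$ with $\|s\|>L$ belongs to $\mathcal S_\eta$ and has $r(0)\in(r_1,4r_1)$ and $\theta(0)\in(\theta_0,4\theta_0)$. At the hover state,
$$q=(\cos r\cos\theta,\ -\sin\theta,\ \sin r\cos\theta),\qquad\dot q_3=\dot n\cdot e_3 .$$
By (15), this state and all nearby states satisfy (14) and
$$\tfrac12r_1<q_3(0)<4r_1,\quad|\dot q_3(0)|<Cr_1,\quad q_2(0)<-\tfrac12\theta_0,\quad\|e_v(0)\|<1,\quad\Lambda>r_1^{-2}.$$
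By (12) and (13), there are $t_2\in(0,t_0)$ and $c,C>0$, all independent of $r_1$, such that for $t<\min\{T,t_2\}$,
$$c(r_1+t^2)\le q_3\le C(r_1+t^2),\qquad q_2\le-\tfrac14\theta_0,\qquad\|w\|\le C(r_1+t)\,q_3 .$$
Reduce $t_2$ so that $\|w\|\le\gamma\theta_0q_3/8$ for all sufficiently small $r_1$. Then (10) gives
$$\dot r\le-\tfrac14\gamma q_3,\qquad\dot\theta\sin r\ge\tfrac18\gamma\theta_0q_3. \tag{16}$$
In particular, $r(t)\le4r_1-ct^3$. Fix $r_1$ so small that this forces $T<t_2$. Then (16) holds on all of $[0,T)$.

On this interval, both $-\dot r$ and $\dot\theta\sin r$ lie between positive constants, and $r\to0$. Hence $r$ is comparable to $T-t$, and $\dot\theta$ is comparable to $1/(T-t)$.

Since $\Omega=e_\Omega+Q^T\Omega_c$ with $e_\Omega$ bounded, (11) gives the bounds on $\Omega$ in (7). The identity $\frac{d}{dt}(RJ\Omega)=RM$ then gives $\int_0^T\|M\|=\infty$. Finally, $R=\exp(\theta\hat p)\tilde R$, where $\tilde R=R_c(r,0)Q$ converges. $\blacksquare$

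### C. Proof of Proposition 2

We first construct a trapping region on the sphere, and then show that the closed loop can be started inside it. On the tangent plane at $n$, multiplication by $i$ denotes the rotation $u\mapsto n\times u$.

*a) A trapping region.* The next lemma is a perturbation-tolerant relative of Bendixson's relation between the index and the sectors of a planar singularity [15].

**Lemma 2.** *For every tame heading rule, there are $p\in\Sigma$, an angle $\varphi$ and an open set $S\subset\mathsf S^2\setminus\Sigma$ with $\overline S\cap\Sigma=\{p\}$ that have the following property. Every $C^1$ curve in $\mathsf S^2\setminus\Sigma$ that starts in $S$ and satisfies*
$$\|\dot n-e^{i\varphi}b(n)\|\le\tfrac14 \tag{17}$$
*remains in $S$, and its geodesic distance $r$ from $p$ satisfies $\dot r\le-\frac14$.*

*Proof:* By the Poincaré–Hopf theorem, the indices of $b$ at the points of $\Sigma$ sum to two. Choose $p$ with index $k\ge1$. Take geodesic polar coordinates about $p$, oriented so that $u_\theta=iu_r$, on a closed disk of radius $r_0$ containing no other point of $\Sigma$. Write $b=e^{i\beta}u_r$, with $\beta$ continuous on $(0,r_0)\times\mathbb R$. Since $u_r$ has index one,
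$$\beta(r,\theta+2\pi)-\beta(r,\theta)=2\pi(k-1)\ge0. \tag{18}$$

We use two standard facts about definable sets and functions [13].

- By $C^1$ cell decomposition, a definable subset of $(0,r_0)\times[0,2\pi)$ with empty interior is, after reducing $r_0$, a finite disjoint union of graphs of definable $C^1$ functions on $(0,r_0)$.
- By the monotonicity theorem, a definable function of $r$ has a limit in $[-\infty,\infty]$ as $r\to0^+$.

The sets $Z_\lambda=\{\beta\in\lambda+\frac\pi3\mathbb Z\}$, $0\le\lambda<\frac\pi3$, are pairwise disjoint, so one of them has empty interior. Its part with $0\le\theta<2\pi$ is definable, being the preimage of six points under the definable map $e^{i\beta}=b\cdot u_r+i\,b\cdot u_\theta$.

Thus, for small $r_0$, this $Z_\lambda$ is either empty or a periodic family of graphs
$$\cdots<\theta_j(r)<\theta_{j+1}(r)<\cdots,$$
with finitely many graphs in each period. Each function $r\theta_j'(r)$ has a limit as $r\to0$. The limit is zero, because otherwise $\theta_j$ would be unbounded. Reduce $r_0$ so that $r|\theta_j'|<\frac15$ for all $j$.

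On the $j$th graph, $\beta$ has a constant value $\beta_j$. Between consecutive graphs, $\beta$ stays in one component of $\mathbb R\setminus(\lambda+\frac\pi3\mathbb Z)$, whose closure contains $\beta_j$ and $\beta_{j+1}$. Hence $\beta_{j+1}-\beta_j\in\{0,\pm\frac\pi3\}$.

Suppose first that there are no graphs, or that no increment is positive. In the latter case, (18) forces every increment to vanish. In both cases, $|\beta-\beta_*|\le\frac\pi3$ for some constant $\beta_*$. Take $\varphi=\pi-\beta_*$, and let $S$ be the punctured disk. Then (17) gives $\dot r\le-\cos\frac\pi3+\frac14=-\frac14$, as required.

Otherwise, $\beta_{j+1}=\beta_j+\frac\pi3$ for some $j$. Take
$$\varphi=\tfrac{5\pi}6-\beta_j,\qquad S=\{0<r<r_0,\ \theta_j(r)<\theta<\theta_{j+1}(r)\}.$$
In $S$ we have $\beta+\varphi\in(\frac{5\pi}6,\frac{7\pi}6)$, so $\dot r\le-\frac14$. On the lower graph, $\sin(\beta+\varphi)=\frac12$ and $|\dot r|\le\frac54$. Therefore
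$$\sin r\,\frac d{dt}\big(\theta-\theta_j(r)\big)\ge\frac12-\frac14-\frac54\,r|\theta_j'|>0 .$$
On the upper graph, $\sin(\beta+\varphi)=-\frac12$, and the derivative of $\theta-\theta_{j+1}(r)$ is negative by the same estimate. So the curve cannot leave $S$. $\blacksquare$

Some restriction on the rule is needed for this argument. If $\beta=1/r$, then for every $\varphi$ there are arbitrarily small circles about $p$ that no curve satisfying (17) can cross inward.

*b) Attitude error.* Equation (6) reads
$$\dot n=w+\zeta\,b(n),\qquad\zeta=-\gamma q_3(q_1+iq_2).$$
Choose $\vartheta\in(0,\frac\pi2)$ with $1-\cos\vartheta<\varepsilon$. Let $Q_0$ be the rotation through the angle $\vartheta$ for which
$$Q_0e_3=(-\sin\vartheta\cos\varphi,\ -\sin\vartheta\sin\varphi,\ \cos\vartheta).$$
At $Q_0$ we have $\Psi<\varepsilon$ and $\zeta=\kappa e^{i\varphi}$, where $\kappa=\gamma\sin\vartheta\cos\vartheta>0$. By continuity of (4), there are an open neighborhood $\mathcal N$ of $(Q_0,0)$ and a time $t_1\in(0,\varepsilon)$ such that solutions starting in $\mathcal N$ satisfy $|\zeta-\kappa e^{i\varphi}|\le\kappa/8$ on $[0,t_1]$.

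*c) Translational error.* Let $\Lambda=\|e_v(0)\|$ and $\|e_x(0)\|<1$. Apply Lemma 1 to $\mathcal K=\{\|\xi_v\|=1,\ \|\xi_x\|\le\varepsilon_0\}$ with $\varepsilon_0$ small. It gives $\|w\|\le C(1/\Lambda+t)$. After reducing $t_1$ below $t_0$ as needed, we have $\|w\|\le\kappa/8$ for $t<\min\{T,t_1\}$ and all large $\Lambda$.

The set $S'=S\cap\{r<\kappa t_1/4\}$ is open and nonempty. Let $D$ be an open disk with closure in $S'$, and require $e_v(0)/\Lambda\in D$. Since $n(0)=e_v(0)/\Lambda+O(1/\Lambda)$, we have $n(0)\in S'$ for all large $\Lambda$.

*d) Capture.* In the time variable $\kappa t$, the curve $n$ satisfies (17). It therefore remains in $S$, with $\dot r\le-\kappa/4$, and this forces $T<t_1$. Since $\rho\ge c\Lambda$, the solution is captured by $p$.

All the conditions imposed on the initial state are open. They allow $e_x(0)=0$, $Q(0)=Q_0$ and $e_\Omega(0)=0$, so they are compatible with the three bounds in the proposition. $\blacksquare$

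### D. Proof of Proposition 3

We show that the closed loop has bounded divergence near $F=0$. We then apply the integral argument that Aizenman [16] used for measure preserving flows.

*a) Coordinates.* Put $K=(k_vI-D\mu_x)/m$, so that $K\succeq\gamma I$. For fixed $(t,e_x)$, the map $e_v\mapsto F$ is strongly monotone, and hence is a $C^2$ diffeomorphism of $\mathbb R^3$. We may therefore use the coordinates
$$(e_x,\rho,R_c,Q,e_\Omega)\in\mathbb R^3\times(0,\infty)\times\mathsf{SO}(3)\times\mathsf{SO}(3)\times\mathbb R^3,\qquad F=\rho R_ce_3 .$$
We use the measure $d\nu=\rho^2\,de_x\,d\rho\,dR_c\,dQ\,de_\Omega$, with Haar measure on the rotations. By (5),
$$\dot F=V:=A-\rho q_3KR_cq,\qquad A=k_xe_v+KG+\dot G-\tfrac{c_1}mD\mu_x\,e_v .$$
Here $e_v$, $A$ and $K$ are $C^1$ functions of $(t,e_x,F)$, including at $F=0$.

*b) Divergence.* Let $E_j$ be the left-invariant vector fields given by $E_jR_c=R_c\hat e_j$. They preserve Haar measure. Define
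$$H_j=(n\cdot e_j)\,\partial_\rho+\rho^{-1}\big((b_{1_c}\cdot e_j)E_2-(b_{2_c}\cdot e_j)E_1\big).$$
From $E_2n=b_{1_c}$ and $E_1n=-b_{2_c}$, we get $H_jF=e_j$. From $E_2b_{1_c}=-n$ and $E_1b_{2_c}=n$, we get
$$\operatorname{div}_\nu H_j=\frac{2\,n\cdot e_j}\rho-\frac{2\,n\cdot e_j}\rho=0 .$$

By (8), the $(\rho,R_c)$ component of the closed loop is $\sum_jV_jH_j+k_h(b_{2_c}\cdot b_{1_d})E_3$. Its divergence is
$$\sum_jH_jV_j-k_h\,b_{1_c}\cdot b_{1_d}.$$
On $A$ and $K$, the field $H_j$ acts as $\partial/\partial F_j$. Moreover, $H_j(\rho R_c)$ is bounded, because the factor $\rho$ cancels the factor $\rho^{-1}$.

The other components of the closed loop are $C^1$ in $(t,e_x,F,Q,e_\Omega)$. Hence the total divergence is bounded wherever $t,e_x,\rho,e_\Omega$ are bounded, uniformly as $\rho\to0$.

*c) Existence for all time.* Fix $t_1>0$ and a relatively compact open set $\mathcal O$ of initial values. Up to time $\min\{T,t_1\}$, the solutions starting in $\mathcal O$ stay in a set $\mathcal B$ on which $e_x,\rho,e_\Omega$ are bounded.

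For $t\le t_1$, the flow map is injective on $\mathcal O\cap\{T>t\}$. By Liouville's formula, its Jacobian with respect to $\nu$ is at least $e^{-Ct}$. Therefore
$$\int_{\mathcal O}\int_0^{\min\{T,t_1\}}\frac{dt}{\rho(t)}\,d\nu\le t_1e^{Ct_1}\int_{\mathcal B}\frac{d\nu}\rho<\infty .$$
If $T\le t_1$, then $\rho\to0$ with bounded derivative. So $\rho(t)\le C(T-t)$, and the inner integral is infinite. Such initial values therefore form a null set. A countable union over $\mathcal O$ and $t_1$ proves (i).

*d) Convergence.* The remaining argument is standard; compare [2], [17]. For the nominal controller, the function $\frac12e_\Omega\cdot Je_\Omega+k_R\Psi$ has derivative $-k_\Omega\|e_\Omega\|^2$. By LaSalle's principle, each solution of (4) tends either to $(I,0)$, which is exponentially stable, or to the compact surface of equilibria
$$\mathcal P=\{(2uu^T-I,\,0):u\in\mathsf S^2\}.$$
The linearization at a point of $\mathcal P$ is $J\ddot y+k_\Omega\dot y-k_Ruu^Ty=0$. Its characteristic polynomial is
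$$\lambda^2\det(\lambda J+k_\Omega I)\,\big(\lambda-k_R\,u\cdot(\lambda J+k_\Omega I)^{-1}u\big).$$
Zero is exactly a double root, and there is a positive root. There is no root $i\omega\ne0$, since the associated Hermitian pairing would have imaginary part $k_\Omega\omega\|y\|^2\neq0$.

Thus $\mathcal P$ is normally hyperbolic with a nontrivial unstable bundle. Its stable set is an immersed submanifold of positive codimension [18], and so is null. For almost every initial value, we conclude that $T=\infty$ and $(Q,e_\Omega)\to(I,0)$ exponentially.

For such a solution, (5) becomes
$$m\dot e_v=-k_xe_x-k_ve_v+X,\qquad\|X\|=\rho\sqrt{1-q_3^2}\le C\big(1+\|e_x\|+\|e_v\|\big)e^{-ct},$$
where $X=F-fRe_3$ and we used the boundedness of $G$. The unperturbed linear system is exponentially stable. Variation of constants and Gronwall's inequality then give exponential decay of $(e_x,e_v)$. This proves (ii). $\blacksquare$

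## REFERENCES

[1] T. Lee, M. Leok, and N. H. McClamroch, "Nonlinear robust tracking control of a quadrotor UAV on SE(3)," arXiv:1109.4457.

[2] T. Lee, M. Leok, and N. H. McClamroch, "Control of complex maneuvers for a quadrotor UAV using geometric methods on SE(3)," arXiv:1003.2005.

[3] E. Frazzoli, M. A. Dahleh, and E. Feron, "Trajectory tracking control design for autonomous helicopters using a backstepping algorithm," in *Proceedings of the American Control Conference*, 2000.

[4] B. T. Lopez, "New insights into cascaded geometric flight control: From performance guarantees to practical pitfalls," arXiv:2512.24377.

[5] M. Mirtaba and M. H. Cohen, "Vector field following for quadrotors via reduced attitude representations with applications to safety-critical control," arXiv:2610.06629.

[6] M. Watterson and V. Kumar, "Control of quadrotors using the Hopf fibration on SO(3)," in *Robotics Research*. Springer, 2020.

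[7] G. Rodriguez et al., "AcroRL: Learning aggressive quadrotor inversion using bidirectional thrust," arXiv:2605.24301.

[8] S. Bhat and D. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems and Control Letters*, vol. 39, 2000.

[9] A. Roza and M. Maggiore, "A class of position controllers for underactuated VTOL vehicles," *IEEE Transactions on Automatic Control*, vol. 59, 2014.

[10] L. Martins, C. Cardeira, and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069.

[11] D. Invernizzi, M. Lovera, and L. Zaccarian, "Dynamic attitude planning for trajectory tracking in underactuated VTOL UAVs," arXiv:1810.04494.

[12] I. J. Willebeek-LeMair and C. A. Woolsey, "Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs," arXiv:2610.31962.

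[13] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, 1996.

[14] R. L. Bishop, "There is more than one way to frame a curve," *American Mathematical Monthly*, vol. 82, 1975.

[15] I. Bendixson, "Sur les courbes définies par des équations différentielles," *Acta Mathematica*, vol. 24, 1901.

[16] M. Aizenman, "A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$," *Duke Mathematical Journal*, vol. 45, 1978.

[17] N. Chaturvedi, A. Sanyal, and N. H. McClamroch, "Rigid-body attitude control," *IEEE Control Systems Magazine*, vol. 31, no. 3, 2011.

[18] M. Hirsch, C. Pugh, and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics, vol. 583. Springer, 1977.
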